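\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ww}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Cr}{\mathit{Cr}}
\newcommand{\WM}{\mathit{WM}}
\newcommand{\WOE}{\mathit{WOE}}
\newcommand{\OrE}{\mathit{OE}}
\newcommand{\T}{\mathcal{T}}

\title{Tight Approximability of Fair Coordination in Strategic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
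We consider makespan minimization on $m$ identical machines when the jobs belong to agents who must be treated fairly. Equality demands that jobs of the same weight experience the same load, and weak monotonicity that a lighter job never experiences a higher load than a heavier one. Lee, Bullinger, Abate and Wooldridge showed that the problem is NP-complete under either constraint. We determine the best polynomial-time approximation ratio for every fixed $m\ge2$, with weights in binary and assuming $\mathrm{P}\neq\mathrm{NP}$. Under equality, alone or together with weak monotonicity, it is exactly $m$. Under weak monotonicity it is exactly the price of fairness $\pi_m$, and a simple dynamic program attains it. For $m\ge10$ and $k$ the integer nearest to $\sqrt m$, we show that $\max\{k,(m-2)/k\}\le\pi_m\le\max\{k,m/k\}$. Our dynamic program also minimizes the makespan under ordered envy-freeness and its weak variant, where we show that the earlier greedy algorithm can fail.
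\end{abstract}

\section{Introduction}

We study the scheduling of $n$ weighted tasks on $m$ identical resources (machines), where each task belongs to a player whose cost is the total weight, or load, on the resource that it uses. The quality of an assignment is measured by its largest load, the makespan.

Players who coordinate on an assignment may also insist that it is fair. Two mild demands are that players of equal weight pay the same (equality), and that nobody pays more than a heavier player (weak monotonicity). Both can always be met, for instance by using one resource only. Under either demand, Lee et al.~\cite{Lee} proved that makespan minimization is NP-complete.

NP-completeness does not separate these problems from the unconstrained one, which can be approximated to any precision. We show that they are much harder, and we find their exact approximation thresholds. Each threshold equals the price of fairness, that is, the worst-case ratio between the best fair makespan and the best unconstrained makespan. Thus an efficient algorithm can guarantee no better ratio against the best fair assignment than against the best of all assignments.

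\subsection{Related Literature}

Unconstrained makespan minimization admits constant-factor greedy algorithms~\cite{Graham} and a polynomial-time approximation scheme~\cite{HS}. The scheme extends to pure Nash equilibria, since any assignment can be turned into an equilibrium in polynomial time without raising its makespan~\cite{FGLMR}. See~\cite{Voecking} for a survey of selfish load balancing. The price of fairness originates in~\cite{BFT,CKKK}.

Our algorithm cuts the sorted list of weights into consecutive blocks. B\'ar\'any and Grinberg~\cite{BG} showed that any list can be cut into $m$ blocks whose sums differ by at most the largest weight. We need the sums to be non-increasing, which turns out to cost a factor of about $\sqrt m$.

The work closest to ours is that of Lee et al.~\cite{Lee}, from which we take the model, the properties, and the idea of searching among contiguous assignments. Their Theorems~20 and~21 prove NP-completeness for eight combinations of properties, using two resources and two equal heavy players. They do not study approximation, and they leave the price of fairness open. Their Theorem~10 states polynomial running times for ordered envy-freeness and its weak variant. We show that the greedy algorithm behind these two bounds can miss a solution (Example~\ref{ex:greedy}), and we replace it.

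\begin{table}[t]
\centering
\caption{Summary of results for each fixed $m\ge2$. The ratios $m$ and $\pi_m$ are optimal unless $\mathrm P=\mathrm{NP}$, and $|\pi_m-\sqrt m|<1$ for $m\ge10$. The first row was known. For the starred entries see Example~\ref{ex:greedy}.}
\label{tab:summary}
\smallskip\small
\begin{tabular}{cccc}
\toprule
Property $P$ & Status in \cite{Lee} & Best polynomial-time ratio & Price of fairness\\
\midrule
$\top$, $\Cr$ & NP-complete & $1+\varepsilon$ \cite{HS,FGLMR} & $1$\\
$\Eq$, $M$ & NP-complete & $m$ & $m$\\
$\WM$ & NP-complete & $\pi_m$ & $\pi_m$\\
$\Cr$ with $\Eq$, $\WM$ or $M$ & NP-complete & existence is NP-complete & --\\
\midrule
$\WOE$ & $O(n\log n)^*$ & $1$, in time $O(n\log n+nm)$ & in $[\pi_m,\sqrt m+3]$\\
$\OrE$ & $O(n^2)^*$ & $1$, in time $O(n\log n+nm)$ & $m$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}

We address three questions about a property $P$. Table~\ref{tab:summary} collects the answers, and Theorem~\ref{thm:main} is our main result.
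\begin{itemize}
\item Approximation: Which ratio to the best $P$-assignment can be guaranteed in polynomial time?
\item Hardness: Is every smaller ratio NP-hard, even for a fixed number of resources?
\item Price of fairness: By what factor can $P$ raise the optimal makespan?
\end{itemize}

Under both equality and weak monotonicity, a good assignment may require two resources of exactly equal load. We construct instances in which any useful tie of this kind reveals a solution to \textsc{Partition}, while a solution to \textsc{Partition} lets us make all $m$ loads equal.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:tractable} presents the dynamic program, Section~\ref{sec:intractable} the approximation thresholds, and Section~\ref{sec:conclusion} some open questions. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

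We write $[k]=\{1,\dots,k\}$ and $[i:j]=\{i,\dots,j\}$. An instance consists of $m\ge2$ resources and $n>m$ players with positive integer weights $\ww=(w_1,\dots,w_n)$. Weights are given in binary unless stated otherwise. An assignment puts each player $i$ on a resource $a_i\in[m]$. The load of resource $x$ is $v_x=\sum_{i:a_i=x}w_i$, and the makespan is $\max_xv_x$. We set
\[
W=\sum_iw_i,\qquad W[i:j]=w_i+\dots+w_j,\qquad \Lambda=\max\{W/m,\ \max_iw_i\},
\]
where empty sums are zero. Every makespan is at least $\Lambda$. An assignment is \emph{balanced} if all loads equal $W/m$. A \emph{class} is the set of all players of one weight. Running times count arithmetic operations and comparisons.

\subsection{Problem Definition}

Let $\OPT(\ww)$ be the least makespan of any assignment. Let $\OPT_P(\ww)$ be the least makespan of a \emph{$P$-assignment}, that is, one with property $P$. We study the optimization version of the problem in~\cite{Lee}.

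\begin{center}
\fbox{\parbox{0.85\linewidth}{
\textbf{Problem:} $P$-\textsc{Makespan}\\
\textbf{Input:} Weights $\ww$ and a number of resources $m$.\\
\textbf{Task:} Find a $P$-assignment of makespan $\OPT_P(\ww)$, if there is one.}}
\end{center}

An \emph{$\alpha$-approximation} is a $P$-assignment of makespan at most $\alpha\,\OPT_P(\ww)$. If $P$ can always be satisfied, its \emph{price of fairness} on $m$ resources is $\PoF_P(m)=\sup_\ww\OPT_P(\ww)/\OPT(\ww)$.

\subsection{Properties and Their Relations}

\begin{definition}[Properties \cite{Lee}]
Each condition is required for all $i,j\in[n]$ and $x\in[m]$.
\begin{description}\itemsep0pt
\item[Credibility ($\Cr$):] $v_{a_i}\le v_x+w_i$.
\item[Equality ($\Eq$):] if $w_i=w_j$, then $v_{a_i}=v_{a_j}$.
\item[Weak monotonicity ($\WM$):] if $w_i<w_j$, then $v_{a_i}\le v_{a_j}$.
\item[Weak ordered envy-freeness ($\WOE$):] if $w_i<w_j$ and $a_i\ne a_j$, then $v_{a_i}-w_i\le v_{a_j}-w_j$.
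\end{description}
Monotonicity is $M=\WM\land\Eq$, and ordered envy-freeness is $\OrE=\WOE\land\Eq$. The symbol $\top$ stands for no constraint.
\end{definition}

Clearly $\WOE$ implies $\WM$. A balanced assignment satisfies $M\land\Cr$. An assignment that uses a single resource satisfies $M$ and $\OrE$, and has makespan $W\le m\,\OPT(\ww)$.\footnote{Table~1 of~\cite{Lee} also lists strong monotonicity ($w_i<w_j$ implies $v_{a_i}<v_{a_j}$) as always satisfiable. It cannot be satisfied for $\ww=(3,2,1)$ and $m=2$, so we do not consider its price.}

\subsection{Contiguous Assignment}

\begin{definition}[Staircase]
Index the players so that $w_1\ge\dots\ge w_n$. A \emph{staircase} cuts $[n]$ into at most $m$ consecutive blocks $B_1,B_2,\dots$ of non-increasing total weight, and puts $B_x$ on resource~$x$. We write $C(\ww)$ for the least makespan of a staircase, and
\[
\pi_m=\sup_\ww\frac{C(\ww)}{\OPT(\ww)}.
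\]
\end{definition}

We identify assignments that differ only by renaming resources or exchanging players of equal weight. Every staircase satisfies $\WM$, and its makespan is the load of its first block.

\section{Tractable Properties}\label{sec:tractable}

In this section the weights are sorted in non-increasing order. For $\delta\in\{0,1\}$, consider the following condition on adjacent blocks $[i:j]$ and $[j+1:j']$:
\begin{equation}\label{eq:chain}
W[j+1:j'-\delta]\le W[i+\delta:j].
\end{equation}
With $\delta=0$ it defines staircases. With $\delta=1$ it is stronger, since $w_{j'}\le w_i$, and it captures $\WOE$. The next lemma is essentially Lemmas~8, 9 and~11 of~\cite{Lee}.

\begin{lemma}\label{lem:structure}
The $\WOE$-assignments are the staircases whose adjacent blocks satisfy \eqref{eq:chain} with $\delta=1$. Such a staircase satisfies $\Eq$ if and only if every class either lies inside one block or is a union of blocks of equal size.
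\end{lemma}

\subsection{Optimal Staircases}

A short first block is the easiest one to attach to a predecessor. We therefore compute the least $j=f_y(i)$ such that $[i:n]$ can be cut into at most $y$ blocks that satisfy \eqref{eq:chain} and begin with $[i:j]$. Let $\textsc{Fits}(i,j,y)$ be true if either $j=n$, or $j<n$, $y\ge1$ and
\[
W[j+1:f_y(j+1)-\delta]\le W[i+\delta:j].
\]

\begin{algorithm}[ht]
\caption{Optimal staircase under condition \eqref{eq:chain}}\label{alg:dp}
\begin{algorithmic}[1]
\State Sort $\ww$ and compute its prefix sums
\For{$y=1,\dots,m$}
  \State $j\gets1$
  \For{$i=1,\dots,n$}
    \While{$j<i$ or not $\textsc{Fits}(i,j,y-1)$}
      \State $j\gets j+1$
    \EndWhile
    \State $f_y(i)\gets j$
  \EndFor
\EndFor
\State \Return the blocks ending at $j_1=f_m(1)$, $j_2=f_{m-1}(j_1+1)$, and so on up to $n$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:dp} fills this table. A small change, described in the proof, enforces $\Eq$ as well.

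\begin{theorem}\label{thm:dp}
A staircase of makespan $C(\ww)$ can be found in time $O(n\log n+nm)$. The same bound holds for $P$-\textsc{Makespan} with $P\in\{\WOE,\OrE\}$.
\end{theorem}

\subsection{Ordered Envy-Freeness}

For $\OrE$, our bound improves on the $O(n^2)$ stated in~\cite{Lee} whenever $m=o(n)$. For $\WOE$, it can exceed the $O(n\log n)$ stated there. However, both earlier bounds rely on a greedy rule. Given a threshold $t$, the rule takes the longest first block of load at most $t$, and then repeatedly the longest admissible next block. This does not always work.

\begin{example}\label{ex:greedy}
Take six players of weight 6, eight of weight 4 and twenty of weight 3, with $m=8$ and $t=24$. Two blocks $\{6,6,6\}$, two blocks $\{4,4,4,4\}$ and four blocks $\{3,3,3,3,3\}$ form a $\WOE$-assignment of makespan 18, as $v_{a_i}-w_i=12$ for all $i$. The greedy rule forms
\[
\{6,6,6,6\},\ \{6,6,4,4\},\ \{4,4,4,4\},\ \{4,4,3,3\},
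\]
and then four blocks $\{3,3,3,3\}$. Two players remain, so it reports that there is no solution.

Now replace $w_i$ by $1000w_i-i$ and $t$ by $24000$. The greedy rule makes the same cuts, and the first assignment still satisfies \eqref{eq:chain} with $\delta=1$. The weights are now distinct, so the rule fails for $\OrE$ too.
\end{example}

\section{Intractable Properties}\label{sec:intractable}

We now state our main result. It shows that using a single resource is an optimal approximation algorithm under equality, and that Algorithm~\ref{alg:dp} is one under weak monotonicity.

\begin{theorem}\label{thm:main}
Fix $m\ge2$.
\begin{enumerate}
\item For $P\in\{\Eq,M\}$, an $m$-approximation to $P$-\textsc{Makespan} can be found in time $O(n)$, and finding an $\alpha$-approximation is NP-hard for every constant $1\le\alpha<m$. Moreover, $\PoF_P(m)=m$.
\item A $\pi_m$-approximation to $\WM$-\textsc{Makespan} can be found in time $O(n\log n+nm)$, and finding an $\alpha$-approximation is NP-hard for every constant $1\le\alpha<\pi_m$. Moreover, $\PoF_{\WM}(m)=\pi_m$.
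\item We have $\pi_m\ge2$, with equality for $m\in\{2,3\}$. If $m\ge10$ and $k$ is the integer nearest to $\sqrt m$, then
\[
\max\Big\{k,\frac{m-2}{k}\Big\}\le\pi_m\le\max\Big\{k,\frac mk\Big\}.
\]
In particular, $\pi_m=k$ whenever $k\ge4$ and $k^2-k<m\le k^2$.
\end{enumerate}
\end{theorem}

The rest of this section presents the ingredients and some consequences.

\subsection{The Price of Weak Monotonicity}

In a bad instance the weights decay just too slowly for a block of $k$ players to be followed by a block of $k+1$. The loads then shrink geometrically, and most resources are nearly idle.

\begin{example}
Let $m=7$, with three players of weight 81 and four each of weights 41, 21 and 11. Then $\OPT(\ww)\le84$. A staircase that starts with at most two players never gets a block of three, so it cannot hold all 15 players. Hence $C(\ww)=243$.
\end{example}

For an integer $k\ge2$, the critical rate of decay is described by
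\begin{equation}\label{eq:rec}
g_0=g_1=1,\qquad kg_{x+1}=(k-2)g_x+g_{x-1}\quad(x\ge1),\qquad S_m=1+k\sum_{x=1}^mg_x.
\end{equation}
We will see that $S_m$ tends to $k^2+k+1$. This sequence gives both an upper and a lower bound.

\begin{lemma}\label{lem:upper}
For all integers $m,k\ge2$, we have $\pi_m\le\max\{k,\ m(k+1)/S_m\}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For all integers $k\ge2$ and $m\ge k+2$, we have $\pi_m\ge(k+1)\min\{1,\ (m-k-1)/k^2\}$.
\end{lemma}

\subsection{Hardness of Approximation}

We reduce from the NP-complete problem \textsc{Partition}~\cite{Karp}. An instance consists of positive integers $s_1,\dots,s_\nu$ with sum $2B$. It is a Yes-instance if $\sum_{h\in J}s_h=B$ for some $J\subseteq[\nu]$.

\begin{theorem}\label{thm:gap}
Fix $m\ge2$. Let $P=\Eq$ and $1\le\alpha<m$, or let $P=\WM$ and $1\le\alpha<\pi_m$. There is a polynomial-time map from \textsc{Partition} to instances with $m$ resources such that
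\begin{itemize}
\item the image of a Yes-instance has a balanced assignment, and
\item in the image of a No-instance, every $P$-assignment has makespan greater than $\alpha\Lambda$.
\end{itemize}
\end{theorem}

For $\WM$, we start from any instance on which staircases are bad, and perturb its weights. A $\WM$-assignment without ties is a staircase, so it remains bad. The perturbation ensures that a tie involving one original player spreads to all players, and then yields a partition.

For $\Eq$, almost all the weight lies in one class, whose size is divisible by none of $2,\dots,m$. If this class is split, small players must make up the difference in load. Equality then draws all players onto the tied resources, which again yields a partition.

The theorem also extends the hardness of existence in~\cite{Lee} from two resources to any fixed number.

\begin{corollary}\label{cor:cr}
For every fixed $m\ge2$ and $P\in\{\Eq\land\Cr,\WM\land\Cr,M\land\Cr\}$, deciding whether a $P$-assignment exists is NP-complete.
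\end{corollary}

Both reductions use exponentially large weights. For equality this can be avoided when $m$ is not fixed, by using a prime number of heavy players in place of the two in~\cite{Lee}.

\begin{proposition}\label{prop:strong}
Let $P\in\{\Eq,M\}$ and fix $0<\varepsilon<1$. If $m$ is part of the input, finding an $(m-\varepsilon)$-approximation to $P$-\textsc{Makespan} is NP-hard even with weights in unary.
\end{proposition}

Finally, the same ideas bound the price of the two properties from Section~\ref{sec:tractable}.

\begin{proposition}\label{prop:woe}
For every $m\ge2$, we have $\PoF_{\OrE}(m)=m$ and $\pi_m\le\PoF_{\WOE}(m)\le\sqrt m+3$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The NP-complete fair scheduling problems of~\cite{Lee} differ widely in approximability. Credibility allows an approximation scheme, weak monotonicity costs a factor of about $\sqrt m$, and equality allows nothing better than the trivial factor $m$. The lower bounds hold even on instances that have a balanced, and hence credible and monotone, assignment.

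Several questions remain. For $k\ge3$ and $k^2<m\le k^2+k$ we locate $\pi_m$ only to within $2/k$; is there a closed form? How well can $\WM$-\textsc{Makespan} be approximated with unary weights? Can $\WOE$-\textsc{Makespan} be solved in near-linear time for all $m$?

\appendix
\section{Deferred Proofs}\label{sec:proofs}

\subsection{Tractable Properties}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
In a $\WOE$-assignment,
\begin{equation}\label{eq:strict}
w_i<w_j\text{ and }a_i\ne a_j\quad\Longrightarrow\quad v_{a_i}<v_{a_j}.
\end{equation}
Order the used resources by non-increasing load. By \eqref{eq:strict}, no player is lighter than a player on a later resource, so the assignment is a staircase. Let $\overline w_x$ and $\underline w_x$ be the largest and smallest weights on resource $x$. Condition \eqref{eq:chain} with $\delta=1$ reads $v_{x+1}-\underline w_{x+1}\le v_x-\overline w_x$. If $\underline w_{x+1}<\overline w_x$, this follows from $\WOE$. Otherwise the two weights are equal, and it follows from $v_{x+1}\le v_x$.

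Conversely, chaining these inequalities with $v_x-\overline w_x\le v_x-\underline w_x$ gives $v_y-\underline w_y\le v_x-\overline w_x$ for all used resources $x<y$. This implies $\WOE$.

Suppose that $\Eq$ also holds and that a class meets two blocks. These blocks have equal loads. By \eqref{eq:strict}, every player in one has the same weight as every player in the other. So both lie inside the class and have equal size. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
\textbf{Staircases ($\delta=0$) and $\WOE$ ($\delta=1$).}

Correctness: The left side of \eqref{eq:chain} is increasing in $j'$. Hence a block $[i:j]$ can be completed by at most $y$ further blocks if and only if $\textsc{Fits}(i,j,y)$ holds. So $f_y(i)$ is the least $j\ge i$ with $\textsc{Fits}(i,j,y-1)$. The right side of \eqref{eq:chain} is decreasing in $i$, which gives $f_y(i)\le f_y(i+1)$. The pointer $j$ therefore never passes the value sought, and the table is correct by induction on $y$. The output has the shortest possible first block, and thus the least makespan.

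Running time: After sorting, each of the $m$ rounds takes $O(n)$ operations.

\textbf{$\OrE$.}
We take $\delta=1$ and add the rule on classes from Lemma~\ref{lem:structure} to the definition of $f_y(i)$. We compute this value only when $i$ begins a class. There are two possibilities for the first block.

First, it may end where a class ends. The best such candidate is the least class end $j\ge i$ with $\textsc{Fits}(i,j,y-1)$. The same sweep, restricted to class ends, finds it.

Second, the class $[i:j]$ of $i$, of size $c$, may be cut into $r$ equal blocks, where $r\mid c$ and $2\le r\le y$. These blocks satisfy \eqref{eq:chain} among themselves. So $i+c/r-1$ is a candidate if and only if $\textsc{Fits}(j-c/r+1,j,y-r)$ holds.

We set $f_y(i)$ to the least candidate and store the choice made. A class of size $c$ needs at most $c$ trials of $r$, so each round again takes $O(n)$ operations.
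\end{proof}

\subsection{The Price of Weak Monotonicity}

Fix $k\ge2$. With $g_x$ as in \eqref{eq:rec}, put $\ell_x=g_x+kg_{x+1}$ for $x\ge0$. Thus $\ell_0=k+1$ and $\ell_1=k$.

\begin{lemma}\label{lem:seq}
The following hold.
\begin{enumerate}
\item[(a)] $(1-1/k)g_x\le g_{x+1}\le g_x$ for $x\ge0$.
\item[(b)] $\ell_x=g_{x-1}+(k-1)g_x=\ell_{x-1}-g_x$ for $x\ge1$, and $k\ell_x=(k-2)\ell_{x-1}+\ell_{x-2}$ for $x\ge2$.
\item[(c)] $S_y=k^2+k+1-k\ell_y=\ell_{y-1}+\sum_{x=1}^{y-1}\ell_x$ for $y\ge2$, and $S_y/y$ is decreasing in $y$.
\item[(d)] If $k\ge3$ and $y\ge\max\{10,k^2\}$, then $S_y\ge k(k+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This holds for $x=0$. For $x\ge1$, induction gives $g_x\le g_{x-1}\le\frac{k}{k-1}g_x\le2g_x$. Substituting into \eqref{eq:rec} gives $(k-1)g_x\le kg_{x+1}\le kg_x$.

(b) The first two identities follow by substituting \eqref{eq:rec} into the definition of $\ell_x$. The recurrence for $\ell_x$ follows from that for $g_x$ by linearity.

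(c) By (b), $\sum_{x=1}^yg_x=k+1-\ell_y$, which gives the first expression. Also by (b), $S_y=g_y+\sum_{x=1}^y\ell_x$ and $g_y+\ell_y=\ell_{y-1}$, which gives the second. By (a), the average of $g_1,\dots,g_y$ is non-increasing, so $S_y/y$ is decreasing.

(d) Since $\ell_y$ is decreasing, it suffices to show $k\ell_y\le1$ at $y=\max\{10,k^2\}$. The recurrence gives $\ell_{10}=5509/3^9<1/3$ for $k=3$, and $\ell_{16}=10946/2^{16}<1/4$ for $k=4$.

For $k\ge5$, let $\lambda=(k+1)/(k+2)$. Then $k\lambda^2-(k-2)\lambda-1=k/(k+2)^2>0$ and $\ell_1\le(k+1)\lambda$. So $\ell_x\le(k+1)\lambda^x$ by induction. Since $\lambda^{k+1}\le(6/7)^6<2/5$, we get
\[
k\ell_{k^2}\le k(k+1)(2/5)^{k-1}\le30\,(2/5)^4<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Sort $\ww$ and write $C=C(\ww)=W[1:j+1]$. If $j<k$, then $C\le kw_1\le k\,\OPT(\ww)$. So assume $j\ge k$.

Let $B_1=[1:j]$, and let each further block be the longest one whose load does not exceed that of its predecessor. Write $L_x$ for the load of $B_x$. Since $L_1<C$, the first $m$ blocks do not cover all players. As the weights are sorted, each of these blocks is at least as long as its predecessor, so it has at least $k$ players.

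For $x\in[m]$, let $h_x$ be the weight of the first player after $B_x$, and put $L_0=C=L_1+h_1$. Together with the maximality of the blocks, this gives
\[
h_x\ge L_{x-1}-L_x\qquad(x\in[m]).
\]
From $L_1\ge kh_1$ we obtain $L_1\ge kC/(k+1)$. For $2\le x\le m$, the block $B_x$ has one player of weight $h_{x-1}$ and at least $k-1$ others of weight at least $h_x$. Hence
\[
L_x\ge(L_{x-2}-L_{x-1})+(k-1)(L_{x-1}-L_x),
\]
that is, $kL_x\ge(k-2)L_{x-1}+L_{x-2}$. The coefficients are non-negative, so Lemma~\ref{lem:seq}(b) and induction give $L_x\ge C\ell_x/(k+1)$ for $0\le x\le m$. Using $L_m+h_m\ge L_{m-1}$ and Lemma~\ref{lem:seq}(c), we conclude that
\[
m\,\OPT(\ww)\ge W\ge\sum_{x=1}^{m-1}L_x+L_m+h_m\ge\frac{C\,S_m}{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take $n=mk+1$ players. Player 1 has \emph{base weight} $g_0$, and for $x\in[m]$ the $k$ players in $[(x-1)k+2:xk+1]$ have base weight $g_x$. The weight of a player is its base weight plus a rational $\varepsilon>0$. Scaling makes the weights integers without changing any ratio. Note that if one set has more players than another and at least the same base weight, then it is strictly heavier.

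\emph{We have $C(\ww)\ge k+1$.} Suppose that a staircase has at most $k$ players in its first block. We make two observations.

(i) If its first $x$ blocks have exactly $k$ players each, then the next has at most $k$. Indeed, $B_x$ has base weight $g_{x-1}+(k-1)g_x=\ell_x$. The next $k+1$ players, if they exist, have base weight $g_x+kg_{x+1}=\ell_x$, so they are strictly heavier.

(ii) A block of at most $k-1$ players cannot be followed by a block of $k$ or more. To see this, let the block end at player $p$, and suppose that at least $k$ players follow. If $p\le k$, the block has base weight at most $k-1$, while the next $k$ players have base weight at least $kg_2=k-1$. Otherwise write $p=xk+1+i$ with $x\ge1$ and $0\le i\le k-1$. By Lemma~\ref{lem:seq}(a), the block has base weight at most
\[
(k-1-i)g_x+ig_{x+1}\le\Big(k-\frac{i}{k-1}\Big)g_{x+1}\le\Big(k-\frac ik\Big)g_{x+1}\le(k-i)g_{x+1}+ig_{x+2}.
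\]
The last expression is the base weight of the next $k$ players. In both cases these players are strictly heavier than the block.

By (i) and (ii), every block has at most $k$ players, which contradicts $n>mk$. So every staircase has the first $k+1$ players, each of weight above 1, in its first block.

\emph{We have $\OPT(\ww)\le k^2/r+n\varepsilon$, where $r=\min\{k^2,m-k-1\}$.} Put each of the first $k+1$ players on its own resource. We place the others, in order, on $r$ further resources, keeping the base weight on each at most $k^2/r$. The total capacity is $k^2=k\ell_1$. When a player from the $x$th group is to be placed ($x\ge2$), the capacity already used is at most $k(g_2+\dots+g_x)-g_x=k(\ell_1-\ell_x)-g_x$. Since $\ell_x\ge kg_x$, the free capacity exceeds $k^2g_x\ge rg_x$. So the player fits on some resource. As $k^2/r\ge1$, the bound follows.

Letting $\varepsilon\to0$ gives $\pi_m\ge(k+1)r/k^2$.
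\end{proof}

\subsection{Intractable Properties}

We use the standard device of encoding several equations in the digits of one number~\cite{Karp,GJ}:
\begin{equation}\label{eq:digits}
\text{if }\textstyle\sum_dc_dQ^d=0\text{ with integers }|c_d|<Q,\text{ then all }c_d=0.
\end{equation}
This holds because the lowest non-zero coefficient would be divisible by $Q$. Below we identify a resource with the set of players on it, and $[\,\cdot\,]$ around a statement denotes its indicator.

\begin{proof}[Proof of Theorem~\ref{thm:gap} for $P=\WM$]
Since $\alpha<\pi_m$, we can fix an instance $\bb$ with $C(\bb)>\alpha H$, where $H=\OPT(\bb)$. Add players of weight 1 to an optimal assignment until all loads equal $H$. This does not decrease $C(\bb)$, because deleting the last players of a staircase leaves a staircase. So we may assume that the players of $\bb$, called \emph{main} players, form groups $G_1,\dots,G_m$ of $\bb$-weight $H$ each.

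\textbf{Construction.} Choose one \emph{anchor} $o_x$ in each $G_x$. The \emph{core} $K_x$ consists of $G_x$ and two new players, one \emph{low} and one \emph{middle}. We also add a \emph{link} player $(x,h)$ for each $x\in[m-1]$ and $h\in[\nu]$. Set $b_i=0$ for all new players.

Let $Q=4B+1$. Choose distinct powers of $Q$: one power $q_i$ for each core player $i$ that is not an anchor, and one power $e_x$ for each $x\in[m-1]$. The $m$ smallest of these go to the low players. Put $e_0=e_m=0$, and define
\[
r_i=\begin{cases}
q_i&\text{if $i$ is a core player other than an anchor},\\
-B(e_{x-1}+e_x)-\sum_{j\in K_x\setminus\{o_x\}}q_j&\text{if }i=o_x,\\
s_he_x&\text{if $i$ is the link }(x,h).
\end{cases}
\]
Let $\Delta=\sum_i|r_i|$. Choose an integer $N$ with
\[
N>2\Delta\qquad\text{and}\qquad N\,C(\bb)-\Delta>\alpha(NH+\Delta).
\]
A constant multiple of $\Delta$ suffices. The weights are $w_i=Nb_i+r_i$. They are positive and, as $\bb$ is fixed, computable in polynomial time. Every middle or link player is strictly heavier than every low player and strictly lighter than every main player. Since $\sum_ir_i=0$, we have $W/m=NH$ and $\Lambda\le NH+\Delta$.

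Write $b(X)=\sum_{i\in X}b_i$ and $r(X)=\sum_{i\in X}r_i$. The load of $X$ is $Nb(X)+r(X)$. In $r(X)$, the coefficient of $q_i$ for $i\in K_x\setminus\{o_x\}$ is $[i\in X]-[o_x\in X]$. The coefficient of $e_x$ is
\[
\eta_x(X)=\sum_{h:(x,h)\in X}s_h-B\,[o_x\in X]-B\,[o_{x+1}\in X],
\]
which lies between $-2B$ and $2B$. Distinct resources satisfy $|r(X)-r(Y)|\le\Delta<N$. So two resources of equal load have the same $b(X)$ and, by \eqref{eq:digits}, the same coefficients.

\textbf{Yes-instances.} Let $J$ be a solution. Put $K_x$ on resource $x$. Put the link $(x,h)$ on resource $x$ if $h\in J$, and on resource $x+1$ otherwise. All coefficients vanish, so all loads are $NH$.

\textbf{No-instances.} Take a $\WM$-assignment. We first show that the resources holding main players have distinct loads. Suppose that two of them have load $L$, and let $\T$ be the set of all resources of load $L$.

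\emph{A resource $X\in\T$ that meets a core $K_x$ contains it.} Choose another $Y\in\T$. Comparing the coefficients of the $q_i$ shows that $[i\in X]-[i\in Y]$ has the same value for all $i\in K_x$. This value is 1 for some $i\in K_x$, and hence for all.

\emph{All players are on resources in $\T$.} By the previous step, some resource in $\T$ holds both a main player and a low player. Each middle or link player has a weight strictly between these two, so by $\WM$ its resource has load exactly $L$. Every core contains a middle player, so every core lies on a resource in $\T$.

\emph{This yields a partition.} The resources in $\T$ have the same $b(X)$, so the cores do not all lie on one resource. Hence some $X\in\T$ contains a core $K_x$ with $x<m$ but not $K_{x+1}$. The values of $\eta_x$ on $\T$ are equal, and they sum to $2B-B-B=0$. Therefore $\eta_x(X)=0$, which says that $\sum_{h:(x,h)\in X}s_h=B$. This is a contradiction.

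Now list the resources holding main players as $X_1,X_2,\dots$ by strictly decreasing load. Then $b(X_1)\ge b(X_2)\ge\cdots$, because $\Delta<N$. If $i\in X_y$ and $j\in X_z$ are main players with $y<z$, then $\WM$ gives $w_i\ge w_j$, and so $b_i\ge b_j$. Thus the main players form a staircase for $\bb$. It follows that $b(X_1)\ge C(\bb)$, and hence
\begin{equation}\label{eq:wmgap}
\OPT_{\WM}(\ww)\ge N\,C(\bb)-\Delta>\alpha\Lambda.
\end{equation}
This proves the claim for $\WM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap} for $P=\Eq$]
Since $\alpha<m$, we can fix an integer $p$ such that $m!$ divides $p+1$ and $p>\alpha\big((p+1)/m+2\big)$.

\textbf{Construction.} Let $Q=(5p+7)B+1$, which exceeds $m$. Choose distinct powers $e_x$ and $q_{x,h}$ of $Q$, all with positive exponents, for $x\in[m]$ and $h\in[\nu]$. Put
\[
d_x=Be_x+\sum_hq_{x,h}\qquad\text{and}\qquad u=5\sum_xd_x.
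\]
The instance has the following players, and is computable in polynomial time:
\begin{itemize}\itemsep0pt
\item $p$ \emph{big} players of weight $u$;
\item for each $x\in[m]$, a \emph{key} $o_x$ of weight $u+1-d_x$;
\item for each pair $(x,h)$, six \emph{items} of type $(x,h)$: three \emph{light} ones of weight $q_{x,h}$ and three \emph{heavy} ones of weight $q_{x,h}+s_he_x$.
\end{itemize}
The items have total weight $6\sum_xd_x$, so $W=(p+1)u+m(u+1)$. No weight exceeds $u$. Hence $\Lambda=W/m\le\big((p+1)/m+2\big)u$, and $pu>\alpha\Lambda$.

\textbf{Yes-instances.} Let $J$ be a solution. On resource $x$, put the key $o_x$ and one item of each type $(x,h)$, choosing a heavy one exactly when $h\in J$. These players weigh $u+1$. The remaining items weigh $u$ in total, so we treat them together as one more big player. Giving each resource $(p+1)/m$ big players yields a balanced assignment.

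\textbf{No-instances.} It suffices to show that every $\Eq$-assignment puts all big players on one resource. Suppose not. By $\Eq$, all big players experience the same load $L$. Let $\T$ be the set of resources of load $L$, and let $r=|\T|$. Then $2\le r\le m$, so $\gamma=(p+1)/r$ is an integer.

For a resource $X$, let $\beta(X)$ and $\kappa(X)$ count its big players and its keys. Let $n_{x,h}(X)$ count its items of type $(x,h)$, and $n'_{x,h}(X)$ the heavy ones among them. The load of $X$ is
\[
\kappa(X)(u+1)+\sum_{x,h}\varphi_{x,h}(X)\,q_{x,h}+\sum_x\eta_x(X)\,e_x,
\]
where
\begin{align*}
\varphi_{x,h}(X)&=5\beta(X)+n_{x,h}(X)-[o_x\in X],\\
\eta_x(X)&=5B\beta(X)+\sum_hs_h\,n'_{x,h}(X)-B\,[o_x\in X].
\end{align*}
This load is congruent to $\kappa(X)$ modulo $Q$, so $\kappa$ is constant on $\T$. All values of $\varphi_{x,h}$ and $\eta_x$ lie between $-B$ and $(5p+6)B$. By \eqref{eq:digits}, each of these functions is constant on $\T$ too.

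\emph{All items are on resources in $\T$.} Since $r$ does not divide $p$, there are $X,Y\in\T$ with $\beta(X)>\beta(Y)$. For each type, $\varphi_{x,h}(X)=\varphi_{x,h}(Y)$ gives $n_{x,h}(Y)\ge5-1=4$. So $Y$ holds both a light and a heavy item of this type. By $\Eq$, all six items of the type experience load $L$.

\emph{All keys are on resources in $\T$.} If $o_x$ were not, then the sum of $\varphi_{x,h}$ over $\T$ would be $5p+6=5r\gamma+1$. But this sum is divisible by $r$.

\emph{This yields a partition.} All players are now on resources in $\T$. Averaging over $\T$ shows that every $X\in\T$ has
\[
\kappa(X)=m/r,\qquad\varphi_{x,h}(X)=5\gamma,\qquad\eta_x(X)=5B\gamma.
\]
The second equation gives $5\beta(X)\le5\gamma+1$, so $\beta(X)\le\gamma$. The values of $\beta$ on $\T$ sum to $r\gamma-1$ and $r\ge2$, so some $X\in\T$ has $\beta(X)=\gamma$. This resource holds a key $o_x$, since $\kappa(X)>0$. For this $x$, the last two equations give $n_{x,h}(X)=1$ for all $h$, and $\sum_hs_h\,n'_{x,h}(X)=B$. As each $n'_{x,h}(X)$ is 0 or 1, this is a solution to \textsc{Partition}, a contradiction.
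\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Hardness.} We may increase $\alpha$ slightly so that it is rational. Apply Theorem~\ref{thm:gap}, using the reduction for $\Eq$ when $P=M$. A balanced assignment satisfies $M$ and has makespan $\Lambda$. So an $\alpha$-approximation has makespan at most $\alpha\Lambda$ exactly on the images of Yes-instances.

\textbf{Part 1.} Using one resource gives makespan $W\le m\,\OPT(\ww)\le m\,\OPT_P(\ww)$. This gives the approximation and $\PoF_P(m)\le m$. Conversely, take $p>m$ players of weight 1, where $m!$ divides $p+1$. An $\Eq$-assignment splits them evenly among the resources it uses, so it uses only one. The ratio $p/\lceil p/m\rceil$ tends to $m$ as $p$ grows.

\textbf{Part 2.} We have $\OPT_{\WM}(\ww)\le C(\ww)\le\pi_m\OPT(\ww)\le\pi_m\OPT_{\WM}(\ww)$. With Theorem~\ref{thm:dp}, this gives the approximation and $\PoF_{\WM}(m)\le\pi_m$. Conversely, let $1\le\alpha<\pi_m$, and apply the reduction for $\WM$ to any No-instance. Putting the cores on different resources, and the links anywhere, shows that $\OPT(\ww)\le NH+\Delta$. By \eqref{eq:wmgap} and the choice of $N$, we get $\OPT_{\WM}(\ww)>\alpha\,\OPT(\ww)$.

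\textbf{Part 3.} Take $m$ players of weight $N$ and one of weight 1. Then $\OPT(\ww)=N+1$. Since $W>mN$, the first block of a staircase has at least two players, so $C(\ww)\ge2N$. Hence $\pi_m\ge2$. For $k=2$ we have $S_2=4$ and $S_3=5$, so Lemma~\ref{lem:upper} gives $\pi_2=\pi_3=2$.

Now let $m\ge10$, so that $k\ge3$ and $k^2-k+1\le m\le k^2+k$. Put $y=\max\{m,k^2\}$. By Lemma~\ref{lem:seq}(c) and~(d),
\[
\frac{m(k+1)}{S_m}\le\frac{y(k+1)}{S_y}\le\frac yk=\max\Big\{k,\frac mk\Big\}.
\]
So Lemma~\ref{lem:upper} gives the upper bound. Since $m-k\ge(k-1)^2$, Lemma~\ref{lem:lower} with $k-1$ in place of $k$ gives $\pi_m\ge k$. This settles the case $m\le k^2$. If $m\ge k^2+1$, Lemma~\ref{lem:lower} also gives
\[
\pi_m\ge\frac{(k+1)(m-k-1)}{k^2}=\frac mk+\frac{m-(k+1)^2}{k^2}\ge\frac{m-2}{k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cr}]
Membership in NP is clear. We recall the standard bound on the makespan $c$ of a credible assignment (see~\cite{Voecking}). If a most loaded resource holds one player, then $c\le\Lambda$. Otherwise it holds a player of weight at most $c/2$, so by $\Cr$ every load is at least $c/2$. Then $W\ge(m+1)c/2$. In both cases $c\le\alpha\Lambda$, where $\alpha=2m/(m+1)<2\le\min\{m,\pi_m\}$.

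Apply Theorem~\ref{thm:gap} with this $\alpha$. The image of a Yes-instance has a balanced assignment, which satisfies $M\land\Cr$. The image of a No-instance has no credible $\Eq$-assignment, or no credible $\WM$-assignment, respectively.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Given positive integers in unary with sum $qB$, where $q\ge2$, it is NP-hard to decide whether they split into $q$ sets of sum $B$. Indeed, this contains \textsc{3-Partition}~\cite{GJ}. Choose a prime $m$ with $q\le m\le2q$, which exists by Bertrand's postulate. Add $m-q$ players of weight $B$ and $m$ players of weight $U=\lceil1/\varepsilon\rceil mB$.

A Yes-instance gives a balanced assignment of makespan $U+B$. In any $\Eq$-assignment, the resources holding players of weight $U$ have equal loads. Since $U>mB$, they hold equally many of these players. As $m$ is prime, there are either $m$ such resources or one. In the first case the other players split into $m$ sets of sum $B$, so we have a Yes-instance. A No-instance therefore forces makespan at least $mU>(m-\varepsilon)(U+B)$.
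\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:woe}]
The argument for the price in Part~1 of Theorem~\ref{thm:main} also applies to $\OrE$. Since $\WOE$ implies $\WM$, we have $\PoF_{\WOE}(m)\ge\pi_m$.

For the upper bound, sort $\ww$ and use Lemma~\ref{lem:structure} to write $\OPT_{\WOE}(\ww)=W[1:k+1]$. This is at most $(k+1)\Lambda$, so we may assume $k\ge\sqrt m$. Let $B_1=[1:k]$, and let each further block be the longest one satisfying \eqref{eq:chain} with $\delta=1$. Since $W[1:k]<\OPT_{\WOE}(\ww)$, the first $m$ blocks do not cover all players. A block as long as its predecessor always satisfies \eqref{eq:chain}, so each of them has at least $k$ players.

Let $L_x$ be the load of $B_x$ and $\overline w_x$ its largest weight. For $x<m$, maximality gives $L_{x+1}>L_x-\overline w_x$, and sortedness gives $\overline w_{x+1}\le L_x/k$. The loads are non-increasing, so $L_m\le W/m$. Therefore
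\[
\OPT_{\WOE}(\ww)\le w_1+L_1\le w_1+L_m+\sum_{x<m}\overline w_x\le2w_1+\frac Wm+\frac Wk\le(3+\sqrt m)\,\Lambda.\qedhere
\]
\end{proof}

\end{document}
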